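\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\IL}{\mathbb L}
\newcommand{\IM}{\mathbb M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\loja}{\L ojasiewicz}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Sharp conditions for the convergence of SGD]{Sharp conditions for the convergence of stochastic gradient descent on tame landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
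We study the iterates of stochastic gradient descent (SGD), with or without heavy-ball momentum, for analytic and, more generally, tame objective functions. For step-sizes of order $n^{-\gamma}$ and noise of order one, convergence of bounded trajectories was known for $\gamma>2/3$. We prove it in the whole Robbins--Monro range $\gamma\in(1/2,1]$, provided that the noise has bounded conditional moments of an order $q\ge2$ with $q>2/(3\gamma-1)$. Fourth moments always suffice. Counterexamples show that neither threshold can be lowered for tame functions, and that the Robbins--Monro conditions and bounded variance do not imply convergence even for polynomials. The proof uses Lipschitz stratifications to exhibit cancellations in the drift.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the convergence of stochastic gradient schemes for a $C^1$-objective function $f:\R^d\to\R$. On a filtered probability space $(\Omega,\cF,(\cF_n)_{n\in\N_0},\P)$ let $(X_n)_{n\in\N_0}$ satisfy
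\begin{align}\label{eq:sgd}
X_n=X_{n-1}+b\,(X_{n-1}-X_{n-2})+\gamma_n\bigl(-\nabla f(X_{n-1})+D_n\bigr)
\end{align}
for $n\in\N$. Here
\begin{itemize}
\item the \emph{step-sizes} $\gamma_n>0$ are deterministic, and we put $t_n=\gamma_1+\dots+\gamma_n$,
\item the \emph{momentum parameter} $b$ lies in $[0,1)$, with $b=0$ giving plain SGD,
\item the \emph{perturbation} $(D_n)_{n\in\N}$ is adapted, and
\item the \emph{initial value} $X_0=X_{-1}$ is $\cF_0$-measurable.
\end{itemize}

To describe earlier work, let $\gamma_n=n^{-\gamma}$ and let $(D_n)$ be martingale differences of order one. The conditions of Robbins and Monro~\cite{RM51} amount to $\gamma\in(\frac12,1]$. In this range it is classical that, under mild assumptions, $f(X_n)$ converges and $\nabla f(X_n)\to0$, see e.g.~\cite{BT00}. If the critical points are not isolated, this does not tell whether $(X_n)$ converges. Without noise, that question is answered by the \loja-inequality, which holds for all analytic functions~\cite{Loj63,AMA05}. With noise, Tadi\'c~\cite{Tad15} obtained convergence for $\gamma>\frac34$. Dereich and Kassing~\cite{DK24} reached $\gamma>\frac23$, for a general class of gradient-like drifts and noise with moments of an order $q\ge2$ with $q>1/(2\gamma-1)$. Qiu, Ma and Milzarek~\cite{QMM24} treated momentum schemes including~\eqref{eq:sgd} with second moments only, again for $\gamma>\frac23$. To our knowledge this is the best range so far for general analytic functions. For smaller $\gamma$ there are rates for the values $f(X_n)$ under a global \loja-inequality, see~\cite{Weg26} and the references there.

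The exponent $\frac23$ is a real barrier for arguments that bound a length. For noise of order one, $|\nabla f(X_n)|$ is typically at least of order $\sqrt{\gamma_n}$, even for a quadratic function, and $\sum\gamma_n^{3/2}$ diverges when $\gamma\le\frac23$. We show that the iterates converge nevertheless, and we determine how many moments this takes. We use the following events from~\cite{DK24}.

\begin{defi}
Let $\IL=\{\sup_n|X_n|<\infty\}$. For $q\ge2$ and positive reals $(\sigma_n)_{n\in\N}$, let $\IM^{\sigma,q}$ be the event that
\[
\E[|D_n|^q\,|\,\cF_{n-1}]=\cO(\sigma_n^q)\quad\text{and}\quad\E[D_n\,|\,\cF_{n-1}]=0\text{ for all large }n.
\]
\end{defi}

\begin{defi}
A function $f:\R^d\to\R$ is \emph{tame} if it is $C^1$, its gradient is locally Lipschitz continuous, and its restriction to each cube $[-R,R]^d$ is definable in a polynomially bounded o-minimal expansion of the real field.
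\end{defi}

\begin{rem}
All analytic functions are tame, and so are all semialgebraic functions with locally Lipschitz gradient; see~\cite{DM96} for this and for the standard facts on o-minimal structures used below. Tame functions satisfy local \loja-inequalities~\cite{Kur98}. Their critical sets may be singular and degenerate, and may contain saddle points.
\end{rem}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be tame and $q\ge2$. Let $\gamma_n=C_\gamma n^{-\gamma}$ and $\sigma_n=n^\sigma$ with $C_\gamma>0$, $\gamma\in(\frac12,1]$ and $\sigma\in\R$. If
\begin{align}\label{eq:cond}
\gamma>\sigma+\tfrac12\quad\text{and}\quad q\,(3\gamma-2\sigma-1)>2,
\end{align}
then, almost surely on $\IL\cap\IM^{\sigma,q}$, the process $(X_n)$ converges to a critical point $X_\infty$ of $f$, and for some (possibly random) $\alpha>0$
\[
|f(X_n)-f(X_\infty)|=\cO(t_n^{-1-\alpha})\quad\text{and}\quad|X_n-X_\infty|=\cO(t_n^{-\alpha/2}).
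\]
\end{theorem}

Both conditions are necessary, except possibly for equality in the second one.

\begin{theorem}\label{thm:sharp}
Let $b=0$, $q\ge2$, $\gamma_n=C_\gamma n^{-\gamma}$ and $\sigma_n=n^\sigma$ with $C_\gamma>0$, $\gamma\in(\frac12,1]$ and $\sigma\in\R$. Assume one of the following:
\[
\mathrm{(i)}\ \gamma\le\sigma+\tfrac12,\qquad\mathrm{(ii)}\ q\,(3\gamma-2\sigma-1)<2,\qquad\mathrm{(iii)}\ q\,(5\gamma-4\sigma-1)<4.
\]
Then there are a tame function $f$ and a process~\eqref{eq:sgd} with $\P(\IM^{\sigma,q})=1$ which, with positive probability, stays bounded and does not converge. In cases $\mathrm{(i)}$ and $\mathrm{(iii)}$, $f$ can be taken to be a polynomial.
\end{theorem}

\begin{rem}\label{rem:compare}
\begin{enumerate}
\item The main theorem of~\cite{DK24} requires $\gamma>\frac23(\sigma+1)$ and $q>1/(2\gamma-\sigma-1)$. For such $\gamma$, condition~\eqref{eq:cond} holds already with $q=2$. In the new range $\sigma+\frac12<\gamma\le\frac23(\sigma+1)$ it always holds with $q=4$.

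\item For $\sigma=0$ and $q=2$, Theorem~\ref{thm:sharp} gives a tame counterexample for every $\gamma\in(\frac12,\frac23)$ and a polynomial one for every $\gamma\in(\frac12,\frac35)$. So $\frac23$ is the true threshold if one only bounds the variance.

\item The new range is not attainable for the general drifts of~\cite{DK24}, which only need to be comparable to $-\nabla f$ in size and direction. The following example is in the spirit of the diffusion in~\cite[Section~4]{DK22}. Let $f(y,z)=z^2/2$, use the drift $(\pm|z|,-z)$, and let $X_0=0$ and $D_n=(0,\sigma_n\xi_n)$ with independent standard normal $\xi_n$. In the new range, $z_n$ tends to zero and is centred normal with variance of order $\gamma_n\sigma_n^2$. Thus $S_n=\sum_{k\le n}\gamma_k|z_{k-1}|$ satisfies $\E[S_n]\to\infty$ and $\E[S_n^2]\le\frac\pi2\E[S_n]^2$. By the Paley--Zygmund inequality, $S_n\to\infty$ with positive probability. On this event $(y_n)$ oscillates forever if the sign is turned towards the origin whenever $|y_n|\ge1$.

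\item We do not decide whether a \loja-inequality alone can replace tameness, nor whether the moment condition can be relaxed for analytic $f$. The second order momentum scheme of~\cite{DK24} is not of the form~\eqref{eq:sgd} and is not treated here.
\end{enumerate}
\end{rem}

Theorem~\ref{thm:main} follows from a deterministic statement on perturbed gradient flows, in which no martingale structure is assumed.

\begin{theorem}\label{thm:path}
Let $f$ be tame, let $(x_t)_{t\ge0}$ be a bounded measurable path in $\R^d$ and put $M_t=x_t+\int_0^t\nabla f(x_u)\,du$. Suppose that for some $\rho>\frac12$ and $C<\infty$
\begin{align}\label{eq:noise}
|M_t-M_s|\le C s^{-\rho}\sqrt{1+t-s}\qquad\text{for all }1\le s\le t\le2s.
\end{align}
Then $x_t$ converges to a critical point $x_\infty$ of $f$, and there is $\alpha>0$ with $|f(x_t)-f(x_\infty)|=\cO(t^{-1-\alpha})$ and $|x_t-x_\infty|=\cO(t^{-\alpha/2})$.
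\end{theorem}

The proof uses Lipschitz stratifications. They were introduced by Mostowski~\cite{Mos85} and constructed in increasing generality in~\cite{Par94,NV16,HY18}. In optimisation, Lai and Song~\cite{LS25} used them to prove convergence of the deterministic subgradient method with steps of order $1/n$; see also~\cite{CS26}. We use them to write any Lipschitz vector field as a gradient plus a field along which the derivative of $f$ is $\cO(|f-c|)$, for a prescribed level $c$. As a consequence the displacement of the path is controlled by $|f-c|$ instead of $|\nabla f|$. The remaining work is to show that $f(x_t)$ converges faster than $1/t$.

Section~\ref{sec:sgd} deduces Theorem~\ref{thm:main}, in a version for general step-sizes, from Theorem~\ref{thm:path}. Theorems~\ref{thm:path} and~\ref{thm:sharp} are proved in Sections~\ref{sec:path} and~\ref{sec:sharp}. Section~\ref{sec:nn} contains an application to neural networks.

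\section{Convergence of SGD with momentum and general step-sizes}\label{sec:sgd}

\begin{theorem}\label{thm:general}
Let $f$ be tame, $q\ge2$ and $t_n\to\infty$. Suppose that for some $\rho>\frac12$
\begin{align}\label{eq:steps}
\gamma_n=\cO(t_n^{-\rho}),\quad\sum_{n:\,k<t_n\le k+1}(\gamma_n\sigma_n)^2=\cO(k^{-2\rho}),\quad\sum_{n}(\gamma_n\sigma_nt_n^\rho)^q<\infty.
\end{align}
Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

For $q=2$ and $\sigma_n=1$ the last condition implies the other two, and it is the summability condition of~\cite[Theorem~4.2]{QMM24}.

\begin{proof}
For $C\in\N$, replace $D_n$ by $0$ unless $\E[|D_n|^q|\cF_{n-1}]\le C\sigma_n^q$ and $\E[D_n|\cF_{n-1}]=0$. On $\IM^{\sigma,q}$ this changes only finitely many terms for some $C$. In estimating $A_t=\sum_{n:\,t_n\le t}\gamma_nD_n$ we may therefore assume that both properties hold for all $n$.

Let $Z_n=\gamma_nD_n\mathbf 1_{\{\gamma_n|D_n|\le t_n^{-\rho}\}}$ and $\pi_n=(\gamma_n\sigma_nt_n^\rho)^q$. Then
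\[
\P(Z_n\ne\gamma_nD_n)\le C\pi_n\quad\text{and}\quad|\E[Z_n|\cF_{n-1}]|\le Ct_n^{-\rho}\pi_n.
\]
So almost surely $Z_n=\gamma_nD_n$ for large $n$, and the conditional means with $t_n>s$ have total size $\cO(s^{-\rho})$. Fix $\rho'\in(\frac12,\rho)$. For integers $k\ge1$ and $1\le h\le4k$, consider the martingale with increments $Z_n-\E[Z_n|\cF_{n-1}]$, $k<t_n\le k+h$. Its increments are bounded by $a=2k^{-\rho}$ and its predictable variation by $v=C'hk^{-2\rho}$. By Freedman's inequality~\cite{Fre75}, the probability that a given coordinate ever exceeds $u$ in modulus is at most $2\exp(-u^2/(2v+2au))$. For $u=\sqrt h\,k^{-\rho'}$ this is at most $2\exp(-k^{\rho-\rho'}/C'')$, which is summable over $k$ and $h$. Hence $(A_t)$ almost surely satisfies~\eqref{eq:noise} with exponent $\rho'$.

On $\IL$, the increments $\Delta_n=X_n-X_{n-1}$ obey $|\Delta_n|\le b|\Delta_{n-1}|+\cO(t_n^{-\rho})$. Since $t_n/t_{n-1}\to1$, we get $\Delta_n=\cO(t_n^{-\rho})$. Put $x_t=X_n$ for $t\in[t_n,t_{n+1})$. Summing~\eqref{eq:sgd} gives, for such $t$,
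\[
(1-b)(x_t-x_0)+\int_0^t\nabla f(x_u)\,du=A_t-b\Delta_n+(t-t_n)\nabla f(X_n)=A_t+\cO(t^{-\rho}).
\]
Thus Theorem~\ref{thm:path} applies to the tame function $f/(1-b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma<1$, then $t_n$ is of order $n^{1-\gamma}$ and~\eqref{eq:steps} follows from
\[
\gamma>\rho(1-\gamma),\qquad\gamma-2\sigma>2\rho(1-\gamma),\qquad q\bigl(\gamma-\sigma-\rho(1-\gamma)\bigr)>1.
\]
These inequalities hold for $\rho=\frac12$, hence for a slightly larger $\rho$. If $\gamma=1$, then $t_n$ is of order $\log n$ and $\sigma<\frac12$, so~\eqref{eq:steps} holds for every $\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{sec:path}

Sections~\ref{sec:strat} and~\ref{sec:loja} are geometric and provide the vector fields against which the path is tested. Section~\ref{sec:disp} bounds the displacement on time intervals where the target value varies little. Section~\ref{sec:rise} shows that the target value can hardly rise, and Section~\ref{sec:end} that it has to fall quickly, which completes the proof.

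We fix a cube $K=[-R,R]^d$ containing the path and a structure in which $f|_K$ is definable. Passing to $\kappa f$ and $(x_{\kappa t})$ for a small $\kappa>0$, we assume that $\nabla f$ is $\frac14$-Lipschitz on $K$. Constants $C$ may change from line to line. They never depend on the parameters $c,\mu,\eta,L,\Lambda,T$ below.

\subsection{Stratifications and tangent vector fields}\label{sec:strat}

Write points of $\R^{d+2}$ as $p=(x,y,z)\in\R^d\times\R\times\R$, vector fields as $v=(v^x,v^y,v^z)$, and let $e=(0,1,0)$. For $c\in\R$ and $\mu\in[0,1]$ put
\begin{gather*}
g(x,y)=f(x)-c-\mu y,\\
Q=Q_{c,\mu}=\{(x,y,z)\in K\times\R^2:z=0\text{ or }z=g(x,y)\}.
\end{gather*}
This is a definable family of closed sets of dimension $d+1$. We quote three results, with the convention $\dist(p,\emptyset)=\infty$.

\smallskip\noindent\textbf{Uniformly Lipschitz stratifications} (\cite[Theorem~1.3.5]{HY18}, in the form of Definition~1.3.3(3) there). There are closed sets
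\[
\emptyset=S^{-1}\subset S^0\subset\dots\subset S^{d+1}=Q,
\]
forming definable families in $(c,\mu)$, with the following properties. Each $\mathring S^j=S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$-submanifold. For $p\in\mathring S^j$ let $P_p$ be the orthogonal projection onto its tangent space at $p$. Let $p_0\in\mathring S^{j_0}$ and, for $i=1,\dots,k$, let $p_i\in\mathring S^{j_i}$ be a point of $S^{j_{i-1}-1}$ nearest to $p_0$. Then
\begin{align}
\|(1-P_{p_0})P_{p_1}\cdots P_{p_k}\|&\le\frac{C|p_0-p_1|}{\dist(p_0,S^{j_k-1})}\qquad(k\ge1),\label{eq:m1}\\
\|(P_{p_0}-P_{p'})P_{p_1}\cdots P_{p_k}\|&\le\frac{C|p_0-p'|}{\dist(p_0,S^{j_k-1})}\qquad(k\ge0)\label{eq:m2}
\end{align}
for all $p'\in\mathring S^{j_0}$ with $|p_0-p'|\le\dist(p_0,S^{j_0-1})$. (Such a sequence $p_0,\dots,p_k$ is a chain in the sense of~\cite{HY18}, with chain constant $2$.)

\smallskip\noindent\textbf{Quasi-convex decomposition with parameters} (\cite{KP06}). Each set of a definable family splits into a bounded number of \emph{pieces} such that any two points $p,p'$ of a piece are joined within the piece by a path of length at most $C|p-p'|$. We apply this to every $\mathring S^j$. The resulting pieces, some of which may be empty, are listed as $B^1,\dots,B^I$ with $B^i\subset\mathring S^{j(i)}$, where $j(i)$ is non-decreasing and, like $I$, independent of $(c,\mu)$.

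\smallskip\noindent\textbf{Whitney's extension theorem} (\cite[Chapter~VI, Theorem~4]{Ste70}, rescaled and applied to $\overline E$). Let $\eta>0$, $E\subset\R^{d+2}$ and let $G:E\to\R^{d+2}$ satisfy $|G|\le1$, $\Lip(G)\le1/\eta$ and $|\langle G(p),p'-p\rangle|\le|p-p'|^2/\eta$ for $p,p'\in E$. Then there is $U\in C^1(\R^{d+2})$ with $U=0$ and $\nabla U=G$ on $E$ such that
\begin{align}\label{eq:Ubounds}
|U|\le C\eta,\qquad|\nabla U|\le C,\qquad\Lip(\nabla U)\le C/\eta.
\end{align}

\smallskip
For $k=0$, inequality~\eqref{eq:m2} trivially extends to all $p'\in\mathring S^{j_0}$. Integrating it along a path gives
\begin{align}\label{eq:secant}
|(1-P_p)(p'-p)|\le\frac{C|p-p'|^2}{\dist(p,S^{j(i)-1})}\qquad\text{for }p,p'\in B^i.
\end{align}
A vector field $w$ on $\R^{d+2}$ is called \emph{tangent on} $Z\subset Q$ if $w^\perp(p):=(1-P_p)w(p)$ vanishes on $Z$. The next lemma is a standard part of the theory of~\cite{Mos85,Par94}. We include the proof because we need uniform constants.

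\begin{lemma}\label{le:proj}
If $w$ is $L$-Lipschitz and tangent on $S^{j-1}$, then $w^\perp$ is $CL$-Lipschitz on $S^j$.
\end{lemma}

\begin{proof}
Let $p_0\in\mathring S^j$ and choose $p_1,\dots,p_k$ as above until $S^{j_k-1}=\emptyset$. Since $w(p_i)=P_{p_i}w(p_i)$ for $i\ge1$,
\[
w(p_0)=\sum_{i=0}^{k-1}P_{p_1}\cdots P_{p_i}\bigl(w(p_i)-w(p_{i+1})\bigr)+P_{p_1}\cdots P_{p_k}w(p_k).
\]
Here $|w(p_i)-w(p_{i+1})|\le2L\dist(p_0,S^{j_i-1})$. Applying~\eqref{eq:m1} and~\eqref{eq:m2} term by term, with the last term contributing zero, we find
\[
|w^\perp(p_0)|\le CL\dist(p_0,S^{j-1})\quad\text{and}\quad|(P_{p_0}-P_{p'})w(p_0)|\le CL|p_0-p'|
\]
for $p'\in S^j$ with $|p_0-p'|<\dist(p_0,S^{j-1})$. For such $p'$ the second bound gives $|w^\perp(p_0)-w^\perp(p')|\le CL|p_0-p'|$. For any other $p'\in S^j$, both points are within $2|p_0-p'|$ of $S^{j-1}$, and the first bound gives the same estimate.
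\end{proof}

The key geometric observation is that the normal part can be removed by a gradient.

\begin{prop}\label{prop:decomp}
Let $w$ be a vector field on $\R^{d+2}$ with $|w|\le1$ and $\Lip(w)\le1/\eta$. Let $w$ be tangent on a set $Z$ with $S^{j-1}\subset Z\subset S^j$; the case $j=0$, $Z=\emptyset$ is allowed. Then there is a function $U$ satisfying~\eqref{eq:Ubounds} such that $\nabla U=0$ on $Z$ and $w-\nabla U$ is tangent on $Q$.
\end{prop}

\begin{proof}
Let $B\subset\mathring S^j$ be a piece. It suffices to achieve tangency on $Z\cup B$. Indeed, $w-\nabla U$ obeys the same bounds as $w$ up to a constant factor, so we can then go through the remaining pieces of $\mathring S^j,\mathring S^{j+1},\dots$ in at most $I$ steps.

By Lemma~\ref{le:proj}, $w^\perp$ is $C/\eta$-Lipschitz on $Z\cup B$. We claim that
\[
|\langle w^\perp(p),p'-p\rangle|\le C|p-p'|^2/\eta\qquad\text{for }p,p'\in Z\cup B.
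\]
If one of the points lies in $Z$, then $w^\perp$ vanishes there and the Lipschitz bound suffices. Otherwise join them in $B$ by a path $\pi$ of length at most $C|p-p'|$, parametrised by arc length. Almost everywhere $\dot\pi(s)$ is orthogonal to $w^\perp(\pi(s))$, so
\[
\langle w^\perp(p),p'-p\rangle=\int\langle w^\perp(p)-w^\perp(\pi(s)),\dot\pi(s)\rangle\,ds,
\]
and the claim follows. Whitney's theorem now gives $U$ with $\nabla U=w^\perp$ on $Z\cup B$.
\end{proof}

We record three consequences. Estimates like (ii) go back to Parusi\'nski~\cite{Par94}.

\begin{lemma}\label{le:fields}
\begin{enumerate}
\item[(i)] Let $\bar p\in\mathring S^j$, $0<\eta\le\dist(\bar p,S^{j-1})$ and $a=P_{\bar p}a$ with $|a|\le1$. There is a field $v$, tangent on $Q$, with $v(\bar p)=a$ and $\Lip(v)\le C/\eta$.
\item[(ii)] If $v$ is $L$-Lipschitz and tangent on $Q$, then for all $(x,y)\in K\times\R$
\[
|\langle v^x(x,y,0),\nabla f(x)\rangle-\mu\,v^y(x,y,0)|\le CL\,|f(x)-c-\mu y|.
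\]
\item[(iii)] Let $c\in\R$ and let $w:\R^d\to\R^d$ satisfy $|w|\le1$ and $\Lip(w)\le1/\eta$. There is $V\in C^1(\R^d)$ obeying the bounds~\eqref{eq:Ubounds} such that
\[
|\langle w-\nabla V,\nabla f\rangle|\le C|f-c|/\eta\quad\text{on }K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Apply Proposition~\ref{prop:decomp} to $w(p)=(1-|p-\bar p|/\eta)^+a$ and $Z=S^{j-1}\cup\{\bar p\}$.

(ii): Suppose first that $g=g(x,y)\ne0$. Near $(x,y,0)$ the set $Q$ lies in $\{z=0\}$, so $v^z(x,y,0)=0$. Near $(x,y,g)$ it lies in the graph of $g$, so $v(x,y,g)$ is orthogonal to $(\nabla f(x),-\mu,-1)$. The two values of $v$ differ by at most $L|g|$, which gives the estimate. By continuity it extends to the closure of $\{g\ne0\}$ in $K\times\R$. At all remaining points $\nabla g=0$, and the left-hand side vanishes.

(iii): Take $\mu=0$ and apply Proposition~\ref{prop:decomp} to the field $(w(x),0,0)$ with $Z=\emptyset$. Put $V(x)=U(x,0,0)$ and use (ii).
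\end{proof}

\subsection{A \loja-inequality along Lipschitz vector fields}\label{sec:loja}

The direction of $\nabla f$ may turn too quickly for the noisy path to follow it. We therefore need a direction of ascent that varies slowly.

\begin{prop}\label{prop:loja}
For $c\in\R$ and $\eps\in(0,1)$ there are $\alpha\in(0,\eps)$ and $\lambda_*>0$ with the following property. If $\bar x\in K$ and $\lambda=f(\bar x)-c\in(0,\lambda_*)$, then there is $w:\R^d\to\R^d$ with $|w(\bar x)|\le2$ and $\Lip(w)\le\lambda^{-\eps}$ such that
\[
\langle w(x),\nabla f(x)\rangle\ge\lambda^{1-\alpha}
\]
for all $x\in K$ with $|x-\bar x|\le\lambda^\eps$ and $|f(x)-f(\bar x)|\le\lambda^{1+\eps}$.
\end{prop}

\begin{proof}
\underline{Step 1:} We bound the slope of the strata from below, adapting the curve selection argument of~\cite{Kur98}. For $\mu,y\in(0,1)$ let $m(\mu,y)$ be the infimum of $|P_pe|$ over all $p\in Q_{c,\mu}$ with $\langle p,e\rangle=y$. Choose definably such a point $p=p(\mu,y)$ with $|P_pe|\le m(\mu,y)+y$. For fixed $\mu$ and away from finitely many $y$, the curve $y\mapsto p(\mu,y)$ is $C^1$ and lies locally in one $\mathring S^j$. There
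\[
1=\langle\partial_yp,e\rangle=\langle\partial_yp,P_pe\rangle\le|\partial_yp|\,(m(\mu,y)+y).
\]
These curves stay in a fixed bounded set, and their coordinates have a uniformly bounded number of intervals of monotonicity. Hence $\int_0^1(m(\mu,y)+y)^{-1}dy\le C$.

The limit $m_0(y)=\lim_{\mu\downarrow0}m(\mu,y)$ exists and is definable, and $(m_0(y)+y)^{-1}$ is integrable by Fatou's lemma. By polynomial boundedness, $m_0(y)+y$ is asymptotic to a positive multiple of a power $y^r$ as $y\downarrow0$, and integrability forces $r<1$. So there is $\beta\in(0,1)$ with $m_0(y)>y^\beta$ for small $y$. The supremum of all $\mu'\le1$ such that $m(\cdot,y)\ge y^\beta$ on $(0,\mu')$ is then a positive definable function of $y$, so it exceeds some power $y^N$ with $N\in\N$. Thus
\begin{align}\label{eq:slope}
m(\mu,y)\ge y^\beta\qquad\text{for all small $y$ and all }0<\mu\le y^N.
\end{align}

\underline{Step 2:} Fix $\kappa>0$ with $\kappa(N+1)<1$ and $\kappa(d+3)<\eps$. For small $\lambda$ put $y=\lambda^\kappa$ and $\mu=\lambda/y\le(y/2)^N$. Then $p=(\bar x,y,0)\in Q_{c,\mu}$. Let $j$ be minimal with $\dist(p,S^j)\le y^{j+2}$, and let $\bar p\in S^j$ be nearest to $p$. Then $\dist(\bar p,S^{j-1})\ge y^{j+1}/2$, and $|P_{\bar p}e|\ge(y/2)^\beta$ by~\eqref{eq:slope}. Lemma~\ref{le:fields}(i) gives a tangent field $v$ with $v(\bar p)=P_{\bar p}e/|P_{\bar p}e|$ and
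\[
\Lip(v)\le Cy^{-j-1}\le y\lambda^{-\eps}.
\]
In particular $v^y(\bar p)\ge(y/2)^\beta$ and $|v(p)-v(\bar p)|\le Cy$. Let $w(x)=v^x(x,y,0)$. For $x$ as in the statement we have $v^y(x,y,0)\ge(y/2)^\beta-Cy$, and Lemma~\ref{le:fields}(ii) yields
\[
\langle w(x),\nabla f(x)\rangle\ge\mu\bigl((y/2)^\beta-Cy\bigr)-C\lambda\ge2^{-\beta}\lambda^{1-\kappa(1-\beta)}-C\lambda.
\]
The claim follows with $\alpha=\kappa(1-\beta)/2$.
\end{proof}

\subsection{Bounding the displacement when the target value varies little}\label{sec:disp}

Fix $0<\delta<\min(1,\rho-\frac12)$. From now on $T$ is a sufficiently large integer and $\tau=T^{-1-2\delta}$. By~\eqref{eq:noise},
\begin{align}\label{eq:M}
|M_t-M_s|\le\frac{\sqrt{\tau\max(1,t-s)}}{\log T}\qquad\text{for }T\le s\le t\le2T.
\end{align}
We start with a descent estimate on unit time windows, as in~\cite{Tad15,QMM24}. For an integer $k\in[T,2T)$ put $a=|\nabla f(x_k)|$ and $r=\sup_{u\in[k,k+1]}|x_u-x_k|$. Then $r\le a+r/4+\sqrt\tau$, so $r\le\frac43(a+\sqrt\tau)$. Moreover $|x_{k+1}-x_k+\nabla f(x_k)|\le r/4+\sqrt\tau$. Taylor's formula gives
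\begin{align}\label{eq:window}
f(x_{k+1})-f(x_k)\le-a^2+a\bigl(\tfrac r4+\sqrt\tau\bigr)+\tfrac18r^2\le-\tfrac29a^2+4\tau.
\end{align}

\begin{defi}
Let $c\in\R$ and $\Lambda\ge\tau$. An interval $[s,t]\subset[T,2T]$ with integer endpoints $s<t$ is \emph{$(c,\Lambda)$-flat} if $|f(x_k)-c|\le\Lambda$ for all integers $k\in[s,t]$.
\end{defi}

On a $(c,\Lambda)$-flat interval, \eqref{eq:window} gives $a^2+r^2\le C\Lambda$. Therefore
\begin{align}\label{eq:unit}
|\nabla f(x_u)|^2+|x_u-x_k|^2+|f(x_u)-c|\le C\Lambda\quad\text{for }u\in[k,k+1]\subset[s,t].
\end{align}

\begin{prop}\label{prop:disp}
Let $[s,t]$ be $(c,\Lambda)$-flat and $h=t-s$. Then
\begin{align}\label{eq:speed}
|x_u-x_s|\le C\sqrt{h\Lambda}\qquad\text{for }u\in[s,t],
\end{align}
and every $L$-Lipschitz field $w:\R^d\to\R^d$ satisfies
\begin{align}\label{eq:test}
\Bigl|\langle w(x_s),x_t-x_s\rangle+\int_s^t\langle w,\nabla f\rangle(x_u)\,du\Bigr|\le|w(x_s)|\sqrt{\tau h}+CLh\Lambda.
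\end{align}
\end{prop}

\begin{proof}
Let $H$ be the maximum of $|x_l-x_k|/\sqrt{l-k}$ over integers $s\le k<l\le t$. Consider first a field $w$ with $|w|\le1$ and $\Lip(w)\le1/\eta$, and take $V$ from Lemma~\ref{le:fields}(iii). By~\eqref{eq:unit}, for integers $i\in[s,t)$,
\begin{align*}
V(x_{i+1})-V(x_i)&=\langle\nabla V(x_i),x_{i+1}-x_i\rangle+\cO(\Lambda/\eta)\\
&=\langle\nabla V(x_i),M_{i+1}-M_i\rangle-\int_i^{i+1}\langle w,\nabla f\rangle(x_u)\,du+\cO(\Lambda/\eta).
\end{align*}
In the integral we replaced $\nabla V(x_i)$ first by $\nabla V(x_u)$ and then by $w(x_u)$.

We sum the noise terms by bisection, as in Young's theory of integration~\cite{You36}. Let
\[
J(k,l)=\sum_{i=k}^{l-1}\langle\nabla V(x_i)-\nabla V(x_k),M_{i+1}-M_i\rangle.
\]
Then $J(k,k+1)=0$, and for $k<m<l$ we get from~\eqref{eq:M}
\begin{align*}
|J(k,l)-J(k,m)-J(m,l)|&=|\langle\nabla V(x_m)-\nabla V(x_k),M_l-M_m\rangle|\\
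&\le\frac{CH\sqrt\tau\,(l-k)}{\eta\log T}.
\end{align*}
Unit intervals are reached after at most $C\log T$ rounds of bisection, so $|J(k,l)|\le CH\sqrt\tau\,(l-k)/\eta$. With $|V|\le C\eta$ and $|\nabla V|\le C$ we obtain
\begin{align}\label{eq:boot}
\Bigl|\int_k^l\langle w,\nabla f\rangle(x_u)\,du\Bigr|\le C\Bigl(\eta+\sqrt{\tau(l-k)}+\frac{(l-k)(\Lambda+H\sqrt\tau)}\eta\Bigr).
\end{align}
Take for $w$ a constant unit vector and $\eta^2=(l-k)(\Lambda+H\sqrt\tau)$. Together with~\eqref{eq:M} this gives $H^2\le C(\Lambda+H\sqrt\tau)$. Hence $H\le C\sqrt\Lambda$, and~\eqref{eq:speed} follows with~\eqref{eq:unit}.

Now let $w$ be $L$-Lipschitz, where we may assume $L>0$, and let $\eta$ be the right-hand side of~\eqref{eq:speed}. Apply~\eqref{eq:boot} to the projection of $(w-w(x_s))/(L\eta)$ onto the unit ball. The projection has no effect along the path, so
\[
\Bigl|\int_s^t\langle w(x_u)-w(x_s),\nabla f(x_u)\rangle\,du\Bigr|\le CLh\Lambda.
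\]
The expression in~\eqref{eq:test} equals this integral plus $\langle w(x_s),M_t-M_s\rangle$.
\end{proof}

\subsection{Bounding the rise of the target value}\label{sec:rise}

Summing~\eqref{eq:window} allows the target value to rise by $4\tau h$ in time $h$. We need a much stronger bound.

\begin{prop}\label{prop:rise}
For all large $T$ and all integers $T\le k<l\le2T$,
\[
f(x_l)-f(x_k)\le C\tau\,(l-k)^\delta.
\]
\end{prop}

The proof rescales a steepest rise so that the noise disappears. In the limit, the increments of (position, level) are tangent to a stratum, while those of (position, time) are normal to it. This is impossible when level and time both increase.

\begin{proof}
\underline{Step 1:} We choose the scales. Suppose that the claim fails. Then there are $T_n\to\infty$ for which the maximum of $(f(x_l)-f(x_k))/(\tau_n(l-k)^\delta)$ tends to infinity, where $\tau_n=T_n^{-1-2\delta}$. Let it be attained at $(s_n,s_n+h_n)$ and put $c_n=f(x_{s_n})$, $\lambda_n=f(x_{s_n+h_n})-c_n$. Thus $\lambda_n/(\tau_nh_n^\delta)\to\infty$ and
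\begin{align}\label{eq:max}
f(x_l)-f(x_k)\le\lambda_n\Bigl(\frac{l-k}{h_n}\Bigr)^\delta\quad\text{for integers }s_n\le k\le l\le s_n+h_n.
\end{align}
By~\eqref{eq:window}, $\lambda_n\le4\tau_nh_n$, so $h_n\to\infty$. Using~\eqref{eq:max} with $k=s_n$ and with $l=s_n+h_n$ shows that $[s_n,s_n+h_n]$ is $(c_n,\lambda_n)$-flat. Put
\[
\ell_n=\sqrt{\lambda_nh_n}\quad\text{and}\quad\mu_n=\sqrt{\lambda_n/h_n}\le1,
\]
so that $\mu_n\ell_n=\lambda_n$ and $\mu_nh_n=\ell_n$. We write $S_n^j$, $B_n^i$ and $P^n_p$ for the objects associated with $Q_{c_n,\mu_n}$.

\underline{Step 2:} We pass to the limit. Fix a non-principal ultrafilter on $\N$. In this proof $\lim$ denotes the limit along it, and ``most $n$'' refers to a set in it. For $\theta\in(0,1)$ let $k_n(\theta)$ be the first integer $k\ge s_n$ with $f(x_k)\ge c_n+\theta\lambda_n$. By~\eqref{eq:max} the overshoot is at most $\lambda_nh_n^{-\delta}$. Define
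\begin{gather*}
p_n(\theta)=\Bigl(x_{k_n(\theta)},\frac{f(x_{k_n(\theta)})-c_n}{\mu_n},0\Bigr)\in Q_{c_n,\mu_n},\\
\zeta(\theta)=\lim\frac{x_{k_n(\theta)}-x_{s_n}}{\ell_n},\qquad\phi(\theta)=\lim\frac{k_n(\theta)-s_n}{h_n}.
\end{gather*}
The first limit is finite by~\eqref{eq:speed}. Let $\theta<\theta'$, and denote the corresponding increments by $\Delta\theta,\Delta\zeta,\Delta\phi$. Abbreviate $k=k_n(\theta)$, $k'=k_n(\theta')$ and $h=k'-k$. By~\eqref{eq:max} we have $\Delta\theta\le(\Delta\phi)^\delta$, so $\Delta\phi>0$. For integers $i\in[k,k']$, the definition of $k'$ and~\eqref{eq:max} give
\[
0\le f(x_{k'})-f(x_i)\le\Lambda:=\lambda_n(h/h_n)^\delta.
\]
For large $n$ we have $h\ge1$ and $\Lambda\ge\tau_n$, so $[k,k']$ is $(f(x_k),\Lambda)$-flat. Since $h\Lambda/\ell_n^2=(h/h_n)^{1+\delta}$, inequality~\eqref{eq:speed} yields
\begin{align}\label{eq:zeta}
|\Delta\zeta|^2\le C(\Delta\phi)^{1+\delta}.
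\end{align}

\underline{Step 3:} We select a level. The \emph{type} of $\theta$ is the least $i$ with $\lim\dist(p_n(\theta),B_n^i)/\ell_n=0$. It exists because the finitely many pieces cover $Q_{c_n,\mu_n}$. The monotone function $\phi$ has a finite derivative almost everywhere, and a subset of $\R$ has only countably many points that are isolated from the right. So we can fix $\theta$ at which $\phi$ is differentiable and which is a limit from the right of levels $\theta'$ of the same type $i$. Below, $\theta'\downarrow\theta$ runs through these levels, and constants may depend on $\theta$ but not on $\theta'$ or $n$. In particular $\Delta\phi\le C\Delta\theta$.

For most $n$ we can choose $\bar p_n,\bar p_n'\in B_n^i$, with $\bar p_n$ independent of $\theta'$, such that
\[
\lim|\bar p_n-p_n(\theta)|/\ell_n=\lim|\bar p_n'-p_n(\theta')|/\ell_n=0.
\]
Since $S_n^{j(i)-1}$ is a union of pieces of index less than $i$, we have $\dist(\bar p_n,S_n^{j(i)-1})\ge\ell_n/C$ for most $n$. Let $P=\lim P^n_{\bar p_n}$, an orthogonal projection, and put
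\[
A=(\Delta\zeta,\Delta\theta,0),\qquad A'=(\Delta\zeta,\Delta\phi,0).
\]
Then $\lim(\bar p_n'-\bar p_n)/\ell_n=A$. By~\eqref{eq:secant} and~\eqref{eq:zeta},
\begin{align}\label{eq:tang}
|(1-P)A|\le C|A|^2=o(\Delta\theta).
\end{align}

\underline{Step 4:} We use the dynamics. Let $a\in\R^{d+2}$ be a unit vector. For most $n$, Lemma~\ref{le:fields}(i) gives a tangent field $v_n$ with $v_n(\bar p_n)=P^n_{\bar p_n}a$ and $\Lip(v_n)\le C/\ell_n$. Thus $\lim v_n(p_n(\theta))=Pa$. Write $p_n(\theta)=(x_k,y_n,0)$ and let $w_n(x)=v_n^x(x,y_n,0)$. Note that $c_n+\mu_ny_n=f(x_k)$. For $u\in[k,k']$, Lemma~\ref{le:fields}(ii), \eqref{eq:unit} and~\eqref{eq:speed} give
\[
\bigl|\langle w_n,\nabla f\rangle(x_u)-\mu_nv_n^y(p_n(\theta))\bigr|\le\frac C{\ell_n}\bigl(\Lambda+\mu_n\sqrt{h\Lambda}\bigr)\le\frac{C\Lambda}{\ell_n},
\]
where we used $\mu_n^2h=\lambda_nh/h_n\le\Lambda$. Inserting this into~\eqref{eq:test} we get
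\[
\bigl|\bigl\langle v_n(p_n(\theta)),(x_{k'}-x_k,\mu_nh,0)\bigr\rangle\bigr|\le C\sqrt{\tau_nh_n}+Ch\Lambda/\ell_n.
\]
Divide by $\ell_n$ and take the limit. As $\tau_n/\lambda_n\to0$, this gives $|\langle Pa,A'\rangle|\le C(\Delta\phi)^{1+\delta}$. Since $a$ was arbitrary,
\begin{align}\label{eq:normal}
|PA'|=o(\Delta\phi).
\end{align}

\underline{Step 5:} Since $A-A'=(\Delta\theta-\Delta\phi)e$, relations~\eqref{eq:tang} and~\eqref{eq:normal} imply
\[
\Delta\theta\,|Pe|^2\ge(\Delta\theta-\Delta\phi)|Pe|^2=\langle e,PA-PA'\rangle=\Delta\theta+o(\Delta\theta).
\]
Hence $Pe=e$. But then $\Delta\phi=\langle e,PA'\rangle=o(\Delta\phi)$, which contradicts $\Delta\phi>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{sec:end}

Applying Proposition~\ref{prop:rise} with $T=k,2k,4k,\dots$ and summing, we get
\begin{align}\label{eq:mono}
f(x_l)\le f(x_k)+Ck^{-1-\delta}\qquad\text{for all large integers $k$ and all integers }l\ge k.
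\end{align}
So the bounded sequence $(f(x_k))$ has a limit $c$, and $\lambda_k:=f(x_k)-c\ge-Ck^{-1-\delta}$. Let $\eps=\delta/6$ and take $\alpha\in(0,\eps)$ from Proposition~\ref{prop:loja}. We show that $\lambda_k\le Ck^{-1-\alpha}$.

Let $k$ be large and suppose that $\lambda:=\lambda_k\ge k^{-1-\alpha}$. Note that $\lambda$ is small. Put $T=k$,
\[
\Lambda=\lambda^{1+2\eps}\quad\text{and}\quad h=\lceil\lambda^{-1+2\eps+\alpha}\rceil.
\]
Then $h\le k$. Moreover $k^{-1-\delta}=o(\Lambda)$, because $(1+\alpha)(1+2\eps)<1+\delta$. Assume that $[k,k+h]$ is $(f(x_k),\Lambda)$-flat. By~\eqref{eq:speed} and~\eqref{eq:unit}, we then have $|x_u-x_k|\le\lambda^\eps$ and $|f(x_u)-f(x_k)|\le\lambda^{1+\eps}$ on this interval. Inequality~\eqref{eq:test} for the field of Proposition~\ref{prop:loja} at $\bar x=x_k$ gives
\[
\lambda^{2\eps}\le h\lambda^{1-\alpha}\le C\sqrt{h\Lambda}+C\lambda^{-\eps}h\Lambda\le C\lambda^{2\eps+\alpha/2},
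\]
which is false for small $\lambda$. So $|\lambda_l-\lambda|>\Lambda$ for an integer $l\in[k,k+h]$. Using~\eqref{eq:mono} twice we find first $\lambda_l<\lambda-\Lambda$ and then $\lambda_{k+h}\le\lambda-\Lambda/2$. If $\lambda_{k+h}>0$, convexity yields
\begin{align}\label{eq:descent}
\lambda_{k+h}^{\alpha-1}-\lambda_k^{\alpha-1}\ge\tfrac{1-\alpha}2\,\lambda^{\alpha-2}\Lambda\ge h/C.
\end{align}

Now let $T$ be any large integer and suppose that $\lambda_k\ge k^{-1-\alpha}$ for all integers $k\in[T,4T]$. Starting at $T$ and iterating~\eqref{eq:descent}, we reach some $k\in[2T,4T]$ with $\lambda_k^{\alpha-1}\ge T/C$. This is impossible, since $1/(1-\alpha)>1+\alpha$. Hence every such interval contains an integer $k$ with $\lambda_k<k^{-1-\alpha}$. With~\eqref{eq:mono} we conclude that $|\lambda_k|\le Ck^{-1-\alpha}$ for all large $k$.

Thus $[T,2T]$ is $(c,CT^{-1-\alpha})$-flat for all large $T$. By~\eqref{eq:speed} the path moves by at most $CT^{-\alpha/2}$ on this interval. Summing over dyadic intervals shows that $x_\infty=\lim_{t\to\infty}x_t$ exists and that $|x_t-x_\infty|=\cO(t^{-\alpha/2})$. Finally, \eqref{eq:unit} gives $|f(x_t)-c|=\cO(t^{-1-\alpha})$ and $\nabla f(x_\infty)=0$.\qed

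\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Throughout this section $N$ is a large integer and $\bar X_n=X_{n-1}-\gamma_n\nabla f(X_{n-1})$, so that $\gamma_nD_n=X_n-\bar X_n$.

\subsection{Noise that is not square summable}

Assume (i). Identify $\R^2$ with $\mathbb C$ and let $f(x)=\frac14(|x|^2-1)^2$. Put $X_n=1$ for $n\le N$ and $X_n=(1+\mathrm i\,\xi_na_n)\bar X_n$ for $n>N$, where $a_n=(n\log n)^{-1/2}$ and the $\xi_n$ are independent uniform signs. If $|X_{n-1}|\in[1,2]$, then $|\bar X_n|\in[1,2-6\gamma_n]$, and $|X_n|\in[1,2]$ since $a_n^2=o(\gamma_n)$. So the process is bounded, and $(D_n)$ are martingale differences with $|D_n|\le2a_n/\gamma_n=\cO(\sigma_n)$. The argument of $X_n$ is $\sum_{N<k\le n}\xi_k\arctan a_k$. This sum diverges almost surely by the three series theorem, while its terms tend to zero. Hence $(X_n)$ does not converge.

\subsection{Noise with rare large jumps}

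Let $\nu=2$ in case (ii) and $\nu=4$ in case (iii). Both assumptions then read $q(\gamma-\sigma-(1-\gamma)/\nu)<1$. For $\gamma=1$ this implies (i), so let $\gamma<1$. Choose an even $k\ge4$ so large that
\begin{align}\label{eq:theta}
q\Bigl(\gamma-\sigma-\frac{1-\gamma}\nu\Bigr)\le1-2\theta,\qquad\text{where }\theta=\frac{2(1-\gamma)}{k\nu}.
\end{align}
The construction is modelled on the ratchets of statistical physics. The landscape has four neighbouring valleys with different directions of descent, and the noise switches between them.

\smallskip\noindent\underline{Step 1:} The objective function. Let $\psi(u)=(3u-u^3)/2$ and
\[
G(s,y)=(s_1^2-1)^2+(s_2^2-1)^2+\psi(s_1)+\tfrac y2\psi(s_2).
\]
For $(r,y,z_1,z_2)\in\R^4$ with $r\ne0$ put $s=(z_1,z_2)/r^k$. If $\nu=4$, let $f=r^{4k}G(s,y)$, which is a polynomial. If $\nu=2$, let $f=r^{2k}\chi(s)G(s,y)$, extended by zero to $r=0$. Here $\chi$ is a compactly supported semialgebraic $C^2$-function that equals one on $[-2,2]^2$. On bounded subsets of $\{w>0\}$, the function $w^2\chi(z/w)G(z/w,y)$ has gradient $\cO(w)$ and bounded second derivatives. So in both cases $f$ is tame and $\nabla f(0)=0$.

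We have $\partial_{s_1}G=(s_1^2-1)(4s_1-\frac32)$ and $\partial_{s_2}G=(s_2^2-1)(4s_2-\frac34y)$. At $s=(e_1,e_2)\in\{\pm1\}^2$ we also have $G=e_1+ye_2/2$ and $\partial_yG=e_2/2$. Let $\Theta(a)$ denote a quantity between two positive constant multiples of $a$. There is thus $\kappa\in(0,\frac12)$ such that for $|y|\le1$ and $|s_1-e_1|,|s_2-e_2|\le\kappa$
\begin{align}\label{eq:G}
\begin{gathered}
\nu G-\langle s,\nabla_sG\rangle=e_1\Theta(1),\qquad\partial_yG=e_2\Theta(1),\\
\partial_{s_i}G=(s_i-e_i)\Theta(1).
\end{gathered}
\end{align}

\noindent\underline{Step 2:} The process. Let $R_n=n^{-\theta/2}$, so that $\gamma_nR_n^{k\nu}=C_\gamma/n$. Write $X_n=(r_n,y_n,z_{1,n},z_{2,n})$. We call $X_n$ \emph{good} if
\[
r_n/R_n\in[\tfrac12,2],\qquad|y_n|\le1,\qquad\bigl||s_{i,n}|-1\bigr|\le\kappa\quad(i=1,2).
\]
Let $X_n=0$ for $n<N$ and $X_N=\pm(R_N,0,R_N^k,R_N^k)$ with a uniform sign. At each time $n\ge N$ we define \emph{target signs} for $z_1$ and $z_2$. The first is $+1$ if $r_n>R_n$ and $-1$ otherwise. The second starts at $+1$, becomes $-1$ when $y_n\le-\frac12$, and becomes $+1$ when $y_n\ge\frac12$.

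For $n>N$ define a predictable vector $J_n$ as follows. If $X_{n-1}$ is good and the sign of $z_{i,n-1}$ differs from its target at time $n-1$, then the $z_i$-coordinate of $J_n$ is $-2$ times that of $\bar X_n$. All other coordinates vanish. With independent Bernoulli variables $\xi_n$ of mean $\pi_n=n^{2\theta-1}$, set
\[
X_n=\bar X_n+(\xi_n-\pi_n)J_n.
\]
Then $(D_n)$ are martingale differences. By~\eqref{eq:theta}, for $n>N$,
\[
\E[|\gamma_nD_n|^q\,|\,\cF_{n-1}]\le C\pi_nR_n^{kq}=Cn^{2\theta-1-q(1-\gamma)/\nu}\le C(\gamma_n\sigma_n)^q.
\]
Thus $\P(\IM^{\sigma,q})=1$.

\smallskip\noindent\underline{Step 3:} Oscillation. Let $X_{n-1}$ be good and let $e_i$ be the sign of $z_{i,n-1}$. Put $u_n=\log(r_n/R_n)$. At good points $\partial_rf=kr^{k\nu-1}(\nu G-\langle s,\nabla_sG\rangle)$, $\partial_yf=r^{k\nu}\partial_yG$ and $\partial_{z_i}f=r^{k\nu-k}\partial_{s_i}G$. So~\eqref{eq:G} gives, with constants independent of $N$,
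\begin{gather}
u_n-u_{n-1}=-e_1\Theta(n^{\theta-1}),\qquad y_n-y_{n-1}=-e_2\Theta(n^{-1}),\label{eq:slow}\\
\bigl||s_{i,n}|-1\bigr|\le\bigl(1-\Theta(n^{k\theta-1})\bigr)\kappa+Cn^{2\theta-1}\le\kappa.\label{eq:fast}
\end{gather}
In~\eqref{eq:fast} we used that $2\theta<k\theta<1$, and that the noise and the change of $r$ multiply $|s_i|$ by $1+\cO(\pi_n)$. The sign of $z_i$ changes exactly when it is off target and $\xi_n=1$.

The probability that $\xi_m=0$ for all $m\in(n,n+n^{1-3\theta/2}]$ is at most $\exp(-n^{\theta/2}/C)$. So with probability at least $\frac14$, the state $X_N$ is good and no such gap occurs for any $n\ge N$. We argue on this event, up to and including the first state that is not good.

When the first target is set or changed at time $n$, we have $|u_n|\le Cn^{\theta-1}$. When the second is, we have $|y_n|\le\frac12+C/n$. Unless the target changes again, the corresponding sign agrees with it after at most $n^{1-3\theta/2}$ steps. During this delay $u$ and $y$ move by at most $Cn^{-\theta/2}$. Afterwards, by~\eqref{eq:slow}, the respective coordinate moves monotonically towards the value at which its target changes next. Consequently
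\[
|u_n|\le CN^{-\theta/2}\quad\text{and}\quad|y_n|\le\tfrac12+CN^{-\theta/2}.
\]
Together with~\eqref{eq:fast} this shows that all states $X_n$ with $n\ge N$ are good. In particular $(X_n)$ is bounded. Since $\sum1/n=\infty$, \eqref{eq:slow} forces the second target to change infinitely often. Hence $\liminf y_n\le-\frac12$ and $\limsup y_n\ge\frac12$.\qed

\section{Neural networks with analytic activation}\label{sec:nn}

Consider a feedforward network with an analytic activation function, such as softplus, sigmoid or the hyperbolic tangent, and an analytic loss. Let $F(x,Z)$ be the loss of the parameter $x\in\R^d$ on a random input-output pair $Z$, and put $f(x)=\E[F(x,Z)]$. Training on independent copies $Z_1,Z_2,\dots$ of $Z$, independent of $X_0$, corresponds to~\eqref{eq:sgd} with $D_n=\nabla f(X_{n-1})-\nabla_xF(X_{n-1},Z_n)$.

\begin{theorem}
Let $Z$ be compactly supported, $b\in[0,1)$ and $\gamma_n=C_\gamma n^{-\gamma}$ with $C_\gamma>0$ and any $\gamma\in(\frac12,1]$. Then, almost surely on $\IL$, the parameters $X_n$ converge to a critical point of $f$.
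\end{theorem}

\begin{proof}
Under these assumptions $f$ is analytic by~\cite[Section~5]{DK24}, hence tame. The variable $D_n$ is conditionally centred and is bounded by a locally bounded function of $X_{n-1}$. So, up to a null set, $\IL\subset\IM^{\sigma,4}$ for $\sigma_n=1$. Theorem~\ref{thm:main} applies because $4(3\gamma-1)>2$.
\end{proof}

\end{document}
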